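# HOW HORIZONS ADD UNDER UNDISCOUNTED REWARD SHAPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Undiscounted potential-based reward shaping (PBRS₁) adds $\Phi(s')-\Phi(s)$ to the reward of an agent that trains at a discount $\gamma<1$. Its theory wants $\Phi$ near the undiscounted optimal value, but the potential at hand is usually the critic of an earlier discounted run. We ask how much horizon such a critic passes on, measured by the worst-case loss of undiscounted return per step. For two runs with discounts summing to at least one, the horizons $h_j=1/(1-\gamma_j)$ add exactly. For many runs, each shaped by the previous value estimate, they add only in quadrature: when no run dominates, the last agent's horizon is asymptotically $\sqrt{2\pi\sum_j h_j(h_j-1)}$. The shortfall can be recovered without further training. A stationary policy that switches between the trained agents has horizon $\sum_j h_j$, and no rule for selecting among them does better. Our proof also gives the exact asymptotic constant of relaxed value iteration on MDPs, which is smaller by a factor $\sqrt2$ than the optimal constant for general nonexpansive maps.

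## 1 INTRODUCTION

An agent trained at discount $\gamma$ looks about $h=1/(1-\gamma)$ steps ahead. When the task is scored by total reward, this short view has a price. For example, let an unavoidable toll stand at the end of a corridor, and let the agent pay a small fee per step to wait at the entrance. Waiting achieves nothing, but it pushes the toll into the discounted future. The shorter the horizon, the larger the fee the agent can be made to pay.

Potential-based reward shaping (PBRS; Ng et al., 1999) preserves the discounted optimum and so preserves this mistake. Anonymous (2027) studies the variant

$$\tilde r=r+\Phi(s')-\Phi(s)\qquad(\mathrm{PBRS}_1),$$

still trained at $\gamma<1$. That paper proves that a potential within $\varepsilon$ of the undiscounted optimal value $V^*$ costs at most $2\varepsilon$ per step. Its experiments obtain the potential by training an agent at $\gamma=0.99$ and freezing the critic. The discounting of that first run is absorbed into $\varepsilon$ (its Remark 4).

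The method being tested is therefore a composition of two short-sighted runs, and nothing prevents a third or a hundredth. This raises our question: **if runs with horizons $h_1,\dots,h_k$ each shape the next, what is the horizon of the result?**

Unrolling the Bellman equations suggests $h_1+\dots+h_k$, because the last value estimate accounts for that many rewards on average. For the deployed policy this guess is right for two runs and wrong for many. The policy replans at every step. Its incentive to wait depends on how abruptly its view of the future ends, and that is governed by the standard deviation of its lookahead.

**Contributions.** First, we determine the horizon of two runs exactly (Theorem 1). Second, we determine it within a factor two for every sequence of discounts (Theorem 2). Third, we find its exact asymptotic constant (Theorem 3). Fourth, we give an optimal switching rule that restores the sum of the horizons (Theorem 4). Fifth, we obtain the sharp asymptotic rate of relaxed value iteration (Theorem 5).

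## 2 RELATED WORK

**Shaping with a shortened horizon.** Ng (2003), Tessler & Mannor (2020) and Cheng et al. (2021) compensate for a low training discount by changing the reward. Anonymous (2027) analyses one run of PBRS₁ and offers, as an intuition, that it should respond less to $\gamma$ than PBRS under a learned potential. Our one-run bound (Proposition 1) is an episodic form of the familiar span bound for approximating average reward by discounting (e.g., Wang et al., 2022). We use it as a calibration.

**Sequences of discounted problems.** At a constant discount, our chain of runs is the $\kappa$-value iteration of Efroni et al. (2018) with an undiscounted target, where their contraction factor equals one. Chen et al. (2026) use the same operator for average reward. They prove contraction on unichain MDPs when a single run's horizon exceeds the averaging time of the task. We make no such assumption. Tang et al. (2021) expand a fixed policy's long-horizon value in short-horizon terms.

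**Nonexpansive iterations.** Following Baillon & Bruck (1996), Cominetti et al. (2014) bound the residual of averaged iteration by $\mathrm{diam}/\sqrt{\pi\sum_j\alpha_j(1-\alpha_j)}$. Bravo & Cominetti (2018) prove that $1/\sqrt\pi$ is optimal for nonexpansive maps. The constant $1/\sqrt{2\pi}$ was known for affine maps with step $1/2$. The bound of Lee & Ryu (2025) for MDPs carries $1/\sqrt\pi$. Maxima of shifted value iterates serve as mean-payoff certificates in Gaubert & Gunawardena (2004) and Allamigeon et al. (2022).

To our knowledge the following are new. *The composition laws:* these give matching bounds on policy loss for unequal discounts. Lemma 4 adapts the random-walk argument of Cominetti et al., and our corridor resembles the example of Scherrer & Lesner (2012). *The switching rule:* it extends the mean-payoff certificate, which is the case of all discounts zero. *The sharp constant:* it uses reflection coupling (Lindvall & Rogers, 1986) with a delay. Couplings that are not co-adapted are known to be faster in some settings (see Connor & Jacka, 2008). Our observation is that an MDP's single controller can use one.

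## 3 THEORETICAL ANALYSIS OF REPEATED PBRS₁

**Setup.** The MDP is finite, and every policy reaches the terminal state $\bot$ after a time $T$ of finite mean. The state $\bot$ is absorbing and pays nothing, and all potentials vanish there. Each run solves its discounted problem exactly, except in Remark 2.

**Notation.** $V^\pi$ and $V^*$ are undiscounted values. The undiscounted Bellman operators are $B_\pi f(s)=\mathbb E[r+f(s')\mid s,\pi(s)]$ and $Bf=\max_\pi B_\pi f$. The span is $\mathrm{sp}(f)=\max f-\min f$, with $\bot$ included. For discounts $\gamma_1,\dots,\gamma_k\in[0,1)$ put

$$p_j=1-\gamma_j,\qquad h_j=1/p_j,\qquad H_j=\sum_{i\le j}h_i,\qquad \sigma^2=\sum_{j\le k}h_j(h_j-1).$$

Let $N_j$ be a sum of independent geometric variables on $\{1,2,\dots\}$ with means $h_1,\dots,h_j$, and let $N_0=H_0=0$. Then $N_k$ has mean $H_k$ and variance $\sigma^2$.

**Overview.** Two definitions and Proposition 1 make the question precise. Theorems 1–3 concern the last agent, Theorem 4 uses all agents, and Theorem 5 treats value iteration. Appendix A contains the proofs.

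**Definition 1 (Chain of runs).** Start from a potential $\Phi_0$. Run $j$ trains at discount $\gamma_j$ on the PBRS₁ reward with potential $\Phi_{j-1}$. It returns an optimal policy $\pi_j$ and the optimal shaped value $\tilde V_j$. Its estimate of the unshaped value, $\Phi_j=\Phi_{j-1}+\tilde V_j$, is the next potential. The initial error is $\Delta=\mathrm{sp}(\Phi_0-V^*)$.

With $\Phi_0=0$ the first run is unshaped and $\Phi_1$ is its discounted critic. Thus $k=2$ is the pretrain-and-freeze procedure of §1.

**Definition 2 (Guaranteed horizon).** $\mathcal H(\gamma_1,\dots,\gamma_k)$ is the largest $h$ such that

$$V^*(s)-V^\pi(s)\le\Delta\Big(1+\frac{\mathbb E^\pi_s[T]-1}{h}\Big)\tag{1}$$

holds with $\pi=\pi_k$ for every MDP, every $\Phi_0$, every choice among optimal policies and every $s\ne\bot$.

Requiring $\Phi_0=0$ gives the same number, since the first shaping can be absorbed into the rewards. For one run the definition returns the usual horizon.

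**Proposition 1 (One run).** *The potentials satisfy*

$$\Phi_j=B(\gamma_j\Phi_j+p_j\Phi_{j-1}),\tag{2}$$

*and $\pi_j$ attains the maximum. Moreover, $\mathcal H(\gamma)=1/(1-\gamma)$.*

Since $\Delta\le2\varepsilon$, the bound of Anonymous (2027, Theorem 3) corresponds to (1) with $h=1$.

**The last agent.** We begin with one pretrained critic.

**Theorem 1 (Two horizons add).** *For all $\gamma_1,\gamma_2\in[0,1)$,*

$$\mathcal H(\gamma_1,\gamma_2)=\min\{h_1+h_2,\ h_1h_2\}.$$

*In particular, $\mathcal H=h_1+h_2$ whenever $\gamma_1+\gamma_2\ge1$.*

In words: at the usual discounts a frozen critic passes on its whole horizon and nothing more. Longer chains behave differently.

**Theorem 2 (Many horizons add in quadrature).** *Let $m=\max_n\mathbb P(N_k=n)$. For every sequence of discounts,*

$$\frac1{2m}\le\mathcal H\le\min\Big\{\frac1m,\ H_k\Big\}.$$

*Consequently, $\tfrac14\sqrt{1+4\sigma^2}\le\mathcal H\le\sqrt{1+12\sigma^2}$.*

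**Theorem 3 (Sharp constant).** *Along any sequence of chains with $\max_jh_j/\sigma\to0$,*

$$\mathcal H=(1+o(1))\sqrt{2\pi}\,\sigma.$$

*For $k$ runs at a fixed $\gamma\in(0,1)$ this gives $\mathcal H\sim\sqrt{2\pi\gamma k}/(1-\gamma)$.*

**Remark 1 (Where the constant comes from).** Run $k$ plans as if the task were cut off at the random time $N_k$. Waiting one step moves a toll beyond the cutoff with probability up to $m\approx1/(\sqrt{2\pi}\sigma)$. Theorem 3 says that no MDP is asymptotically worse than this corridor, however many actions or random transitions it has.

**All agents.** The earlier policies contain what the last one lacks.

**Theorem 4 (Switching restores the sum).** *Let $\delta=\max_s(\Phi_0-\Phi_k)(s)/H_k$ and define*

$$\bar\pi(s)=\pi_{j(s)}(s),\qquad j(s)\in\arg\max_{1\le j\le k}\big[\Phi_j(s)+\delta H_j\big].$$

*Then $\bar\pi$ satisfies (1) with $h=H_k$.*

*No rule that selects its actions from those of $\pi_1,\dots,\pi_k$ guarantees a larger $h$. This remains true if run $j$ may use any potential $\Psi_j$ between $\min_{i<j}\Phi_i$ and $\max_{i<j}\Phi_i$, with $\Phi_j=\Psi_j+\tilde V_j$.*

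The rule needs only the stored policies and potentials. The last sentence of the theorem covers averaging the potentials and anchoring them to $\Phi_0$.

**Remark 2 (Inexact runs).** Suppose each equation (2) holds up to $\xi$ in the sup norm, with $\pi_j$ greedy for its right side. Then the bound for $\bar\pi$ grows by at most $\xi(H_k+2\mathbb E^{\bar\pi}_s[T])$. The extra loss per step is $2\xi$ for any number of runs.

**Relaxed value iteration.** The proof of Theorem 3 also applies to the iteration $V_j=(1-\alpha_j)V_{j-1}+\alpha_jBV_{j-1}$, with $\alpha_j\in[0,1]$, in continuing tasks.

**Theorem 5 (Sharp rate).** *Consider a finite MDP with $Bw=w+g$ for some function $w$ and scalar gain $g$. As $\sum_{j\le k}\alpha_j(1-\alpha_j)\to\infty$,*

$$\|BV_k-V_k-g\|_\infty\le(1+o(1))\,\frac{\mathrm{sp}(V_0-w)}{\sqrt{2\pi\sum_{j\le k}\alpha_j(1-\alpha_j)}},$$

*uniformly over MDPs and $V_0$. The gain lost by a greedy policy for $V_k$ obeys the same bound. Both bounds are asymptotically attained for every such sequence of step sizes.*

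**Remark 3 (The closest bounds).** At $\alpha_j=1/2$, Lee & Ryu (2025, Corollary 1) obtain $4\|V_0-w\|_\infty/\sqrt{\pi k}$. Theorem 5 asymptotically divides this by $\sqrt2$. The theorem is false for general nonexpansive maps: the examples of Bravo & Cominetti (2018, §4) approach $1/\sqrt\pi$ while $\sum_j\alpha_j(1-\alpha_j)\to\infty$.

## 4 EXAMPLES

### 4.1 One pretrained critic

Take $\Phi_0=0$, pretrain at $0.99$, and use the discount grid of Anonymous (2027). PBRS keeps the unshaped optimum, so Proposition 1 and Theorem 1 give the following guaranteed horizons.

| Training discount | 0.95 | 0.97 | 0.99 | 0.9975 | 0.999375 | 0.9996875 |
|---|---|---|---|---|---|---|
| PBRS | 20 | 33.3 | 100 | 400 | 1600 | 3200 |
| PBRS₁ | 120 | 133.3 | 200 | 500 | 1700 | 3300 |

Across the grid, the worst-case loss per step varies by a factor 160 under PBRS and 27.5 under PBRS₁. This is a worst-case version of the flatter response that paper anticipates.

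### 4.2 Many runs

After 100 runs at $0.99$, the last agent's guaranteed horizon is below 3450 by Theorem 2. The asymptotic formula gives about 2500. Switching between the same agents gives 10000.

## 5 DISCUSSION

**A better guarantee need not help on every task.** Offer a choice between stopping with reward zero and collecting the three rewards $1+e,-2,1$, where $0<e<p_1p_2$. The second option has discounted value $e+(1-\gamma)^2>0$, so unshaped training is optimal at every discount. By (2), a second run shaped with the first run's exact critic values that option at $e-p_1p_2<0$ and stops.

**Limitations.** The results are worst-case statements about the optima of the runs. They do not address sampling cost, and we report no experiments. The lower bounds on loss use long episodes, and short or rapidly mixing tasks can behave much better. Bound (1) is informative only when $\Delta/h$ is small relative to the rewards. For a fixed $k\ge3$ we determine $\mathcal H$ only within a factor two.

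## 6 CONCLUSION

A discounted critic used as a PBRS₁ potential adds its horizon to that of the next run. Under repetition the last agent's horizon grows only like the square root of the number of runs. Keeping the earlier agents and switching between them recovers the full sum.

## A PROOFS

### A.1 Normalisation and two lemmas

The Bellman equation of run $j$ is

$$\tilde V_j(s)=\max_a\mathbb E[r+\Phi_{j-1}(s')-\Phi_{j-1}(s)+\gamma_j\tilde V_j(s')].$$

Adding $\Phi_{j-1}(s)$ gives (2).

Replace each reward by the optimal undiscounted advantage, and each $\Phi_j$ by $\Phi_j-V^*$. This preserves (2), its maximisers, $\Delta$, $\bar\pi$ and every policy's loss. We may therefore assume $V^*=0$ and

$$r\le0,\quad\text{with an action of reward }0\text{ in every state.}\tag{3}$$

Now $B$ is monotone and fixes constants. Taking maxima and minima in (2) shows that every $\Phi_j$ takes values in $[\min\Phi_0,\max\Phi_0]$. This interval has length $\Delta$ and contains $0$. Let $\chi$ be the indicator of the nonterminal states.

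**Lemma 1 (Certificate).** *Suppose $U(\bot)=0$, $U\ge\Phi_k$, and $U\le B_\pi(U+c\chi)$ off $\bot$. Then $-V^\pi(s)\le\Delta+c(\mathbb E^\pi_s[T]-1)$ for $s\ne\bot$.*

*Proof.* Iterating the inequality until termination gives $U(s)\le V^\pi(s)+c(\mathbb E^\pi_s[T]-1)$. Also $U\ge\Phi_k\ge-\Delta$. ∎

By (2), the lemma applies to $\pi_k$ with $U=\Phi_k$ and $c$ equal to

$$\rho=p_k\max(\Phi_{k-1}-\Phi_k).\tag{4}$$

Hence a bound $\rho\le\Delta/h$ valid for all tasks implies $\mathcal H\ge h$.

**Lemma 2 (Corridor).** $\mathcal H\le\min\{H_k,1/m\}$.

*Proof.* Take states $0,1,\dots,n$ with $n=\bot$. *Advancing* from $i$ to $i+1$ is free. At state $0$ one may also *wait*. Waiting pays $-c<0$, ends the episode with probability $\theta>0$, and otherwise stays at $0$. Let $\Phi_0=\chi$, so that $\Delta=1$.

State $0$ cannot be reached after advancing, so (2) gives $\Phi_j(i)=\mathbb P(N_j<n-i)$ for $i\ge1$. Advancing from $0$ in run $j$ has value $\ell_j=\mathbb P(N_j<n)$. Thus $\Phi_j(0)\ge\ell_j$, which also holds for $j=0$. Since the potentials lie in $[0,1]$, the waiting action gives

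$$\Phi_j(0)\ge\Phi_{j-1}(0)-(c+\theta)h_j.\tag{5}$$

Fix $j<k$ and suppose $c+\theta<(\ell_j-\ell_k)/(H_k-H_j)$. Then $\Phi_k(0)>\ell_k$, so $\pi_k$ waits. It loses $c/\theta$ in expected time $1/\theta$. Letting $\theta\to0$ in (1) yields

$$1/\mathcal H\ge(\ell_j-\ell_k)/(H_k-H_j).$$

For $n=1$ and $j=0$ the right side is $1/H_k$. For $j=k-1$ it is $p_k\mathbb P(N_{k-1}<n\le N_k)=\mathbb P(N_k=n)$. ∎

### A.2 Proposition 1 and Theorem 1

For $k=1$, (4) gives $\rho\le p_1\Delta$, and Lemma 2 gives the matching bound.

For $k=2$, let $u=\max(\Phi_1-\Phi_2)$. Since $Bf-Bf'\le\max(f-f')$, equation (2) gives

$$u\le\max\big[(1-p_1-p_2)(\Phi_1-\Phi_2)+p_1(\Phi_0-\Phi_2)\big].$$

If $p_1+p_2\le1$, then $u\le p_1\Delta/(p_1+p_2)$, so $\rho\le\Delta/(h_1+h_2)$. Otherwise rewrite the bracket as

$$\gamma_2(\Phi_0-\Phi_2)+(p_1+p_2-1)(\Phi_0-\Phi_1)\le p_1\Delta,$$

so $\rho\le\Delta/(h_1h_2)$. Lemma 2 matches both bounds, because $m\ge\mathbb P(N_2=2)=p_1p_2$. ∎

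### A.3 Clocks and Theorem 2

A *clock* consists of independent stage durations $G_1,\dots,G_K$ and a start time $t_0\in\{0,-1\}$. Each duration is geometric on $\{1,2,\dots\}$ or Bernoulli, and $G_1\ge1$. The clock leaves stage $i$ at time $t_i=t_0+G_1+\dots+G_i$.

We use one cited inequality. A discrete log-concave variable with variance $v$ and largest atom $m$ satisfies

$$(1+12v)^{-1/2}\le m\le2(1+4v)^{-1/2}\le v^{-1/2}\tag{6}$$

(Bobkov et al., 2022, Theorem 1.1). Sums of independent geometric and Bernoulli variables are log-concave (their Corollary 4.3).

Take any finite MDP satisfying (3), episodic or not, and a payoff $\Phi_0$ of span $\Delta$. The *value of the clock* is

$$W(s)=\max\ \mathbb E_s\Big[\sum_{t=0}^{t_K-1}r_t+\Phi_0(s_{t_K})\Big].$$

The clock is independent of the transition noise. At time $t$ the controller knows the MDP's history and the $\sigma$-field $\mathcal F_t$ generated by an independent random seed and the events $\{t_i\le u\}$, $u\le t$. By memorylessness this is a finite terminating MDP on pairs (state, stage). Some optimal strategy therefore depends only on that pair.

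Write $W^0$ and $W^{-1}$ for the values at the two start times. For geometric stages with means $h_k,\dots,h_1$, in that order, the optimality equations are (2). Hence

$$W^0=\Phi_k,\qquad W^{-1}=\gamma_k\Phi_k+p_k\Phi_{k-1},\qquad\rho\le\|W^0-W^{-1}\|_\infty.\tag{7}$$

To compare the two values, a controller with one clock, the *real* one, simulates the clock with the other start time. Primes denote the simulated clock.

**Lemma 3 (Imitation).** *Let the simulated durations be functions of the real durations and the seed, with the same joint law as the real durations. Let $\zeta$ be a stopping time such that $\{t'_i\le t<\zeta\}\in\mathcal F_t$ for all $i,t$. Then*

$$W'-W\le\Delta\,\mathbb P(t_K\ne t'_K\text{ or }\zeta<\infty).$$

*Proof.* Let an ideal controller play the optimal (state, stage) strategy for the simulated clock. That clock has the right law and is independent of the transition noise, so this controller earns $W'$ in expectation.

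The real controller copies it at times $t<\min(t'_K,\zeta)$ and takes zero-reward actions afterwards. The hypothesis makes this strategy admissible, so it earns at most $W$.

Drive both with the same noise. The real controller collects an initial segment of the ideal controller's nonpositive rewards, followed by zeros. Their final payoffs differ by at most $\Delta$, and they agree when $t_K=t'_K$ and $\zeta=\infty$. ∎

The *lag* after stage $i$ is $D_i=t_i-t'_i$, so $|D_0|=1$. The **merging rule** defines $G'_i$ from $d=D_{i-1}$ and an independent copy $F_i$ of $G_i$ taken from the seed:

- If $d=0$, set $G'_i=G_i$.
- If $d\ne0$ and the stage is Bernoulli, set $G'_i=F_i$.
- If $d>0$ and the stage is geometric, set $G'_i=F_i$ when $F_i\le d$, and $G'_i=d+G_i$ otherwise.
- If $d<0$ and the stage is geometric, set $G'_i=G_i-|d|$ when $G_i>|d|$, and $G'_i=F_i$ otherwise.

By memorylessness, $G'_i$ has the law of $G_i$ conditionally on all earlier stages of both clocks.

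The rule can be run in real time. Suppose the simulated clock is seen to enter stage $i$ at time $u$. The sign of $d$ is known then. In the third case the simulated clock leaves at $u+F_i$ if the real one has not entered the stage before that time. In the fourth it leaves at $u+F_i$ if the real one has left by time $u$. Otherwise, in both cases, they leave together. The first two cases are immediate.

**Lemma 4 (Merging).** *Apply the merging rule to consecutive stages whose total duration has largest atom $m_I$. If the initial lag is $d$, the final lag $D$ satisfies*

$$\mathbb E|D|=|d|,\qquad\mathbb P(D\ne0)\le2|d|\,m_I.$$

*Proof.* Consider one stage with initial absolute lag $a$, and let $G,F$ be independent copies of its duration. We claim that the new absolute lag $a^+$ satisfies

$$\mathbb Ef(a^+)=\mathbb Ef(a+G-F)$$

for every odd $f$ of at most linear growth.

For $a=0$ both sides vanish. For $a\ge1$ and a Bernoulli stage, $a^+$ has the law of $a+G-F$. For a geometric stage it has the law of $(a+G-F)\mathbf 1\{F\le a\}$. Given $F>a$, the variable $a+G-F$ is a difference of independent copies of $G$. It is symmetric and contributes zero, which proves the claim.

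The function $a\mapsto\mathbb Ef(a+G-F)$ is again odd. Iterating gives $\mathbb Ef(|D|)=\mathbb Ef(|d|+Z)$, where $Z$ is the difference of two independent copies of the total duration. The choice $f(a)=a$ gives the first assertion. The choice $f=\mathrm{sign}$ gives

$$\mathbb P(D\ne0)=\mathbb P(-|d|<Z\le|d|)\le2|d|\,m_I.\qquad∎$$

*Proof of Theorem 2.* Use the merging rule throughout, with $\zeta=\infty$. Lemmas 3 and 4 and (7) give $\rho\le2m\Delta$. Combine this with Lemma 2 and (6). ∎

### A.4 Delayed reflection and Theorem 3

For a general clock write $v_i=\mathrm{Var}\,G_i$, $\sigma^2=\sum_iv_i$ and $\omega=(1+\max_iv_i)/\sigma^2$. Let $m$ be the largest atom of its total duration.

The fourth central moment of $G_i$ is at most $v_i+9v_i^2$. Lyapunov's central limit theorem therefore applies, as $\omega\to0$, to any set of stages carrying a fixed positive fraction of the variance. Apply it to the total duration on an interval of length $2u\sigma$ about the mean, and then let $u\to0$. This gives

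$$\liminf\sigma m\ge1/\sqrt{2\pi}.\tag{8}$$

**Lemma 5 (Delayed reflection).** *As $\omega\to0$, uniformly over MDPs satisfying (3) and over $\Phi_0$,*

$$\|W^0-W^{-1}\|_\infty\le(1+o(1))\frac{\Delta}{\sqrt{2\pi}\,\sigma}.$$

*Proof.* We build a coupling for Lemma 3 that works for either sign of $D_0$. Fix $\beta\in(0,1/2)$ and an integer $L\ge3$. Because $\max_iv_i=o(\sigma^2)$, the stages can be split consecutively into an opening, $L$ blocks and a closing as follows. The opening and closing each have variance $(\beta+o(1))\sigma^2$, and each block has variance $((1-2\beta)/L+o(1))\sigma^2$.

*Step 1: the opening.* Use the merging rule, and let $x\sigma$ be the resulting lag. Lemma 4 and (6) give

$$\mathbb E|x|=\frac1\sigma,\qquad\mathbb P(x\ne0)\le\frac{2}{\sigma\sqrt{\beta+o(1)}}.\tag{9}$$

Whether $x=0$ is known when the simulated clock leaves the opening. If so, copy the real clock to the end and set $\zeta=\infty$. In Steps 2–5 we condition on an opening with $x\ne0$.

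*Step 2: the blocks.* Let $X_b$ be the real duration of block $b$, centred and divided by $\sigma$, and let $Q_b$ be its quantile function. Randomising within atoms by the seed gives independent uniform variables $R_b$ with $X_b=Q_b(R_b)$. Each $R_b$ is known once the real clock leaves block $b$.

Let $Q$ be the quantile function of $\mathcal N(0,(1-2\beta)/L)$, and put $Y_b=Q(R_b)$. Let $\tau$ be the first $b$ at which $x+2(Y_1+\dots+Y_b)$ is zero or has the sign opposite to $x$, with $\tau=\infty$ if there is none. Draw fresh uniforms $R'_1,R'_2$, and for $1\le b\le L-2$ set

$$R'_{b+2}=\begin{cases}1-R_b,&b\le\tau,\\ R_b,&b>\tau.\end{cases}$$

Give simulated block $b$ the normalised total $X'_b=Q_b(R'_b)$. Draw its individual durations from their conditional law given that total, using fresh seed variables. In the closing, use the merging rule again.

The event $\{b\le\tau\}$ depends only on $x,R_1,\dots,R_{b-1}$. Hence the $R'_b$ are independent uniforms, and the simulated clock has exactly the right law.

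*Step 3: the delay suffices.* Let $\zeta$ be the first time the simulated clock enters a block $b\ge3$ while the real clock has not yet left block $b-2$. Before $\zeta$, all durations of a simulated block are known on entry. Thus the hypothesis of Lemma 3 holds.

If $\zeta<\infty$, then for some $b$ the simulated duration of block $b-1$ is less than the lag after block $b-2$. For fixed $L$ and $|x|\le3$, that lag is $O(\sigma)$ in probability. Both kinds of stage satisfy $\mathbb EG_i\ge v_i/\sqrt{1+v_i}$. So a block's duration has mean at least a constant times $\sigma/\sqrt\omega$, while its standard deviation is at most $\sigma$. Chebyshev's inequality gives $\mathbb P(\zeta<\infty)\to0$, uniformly in $|x|\le3$.

*Step 4: the reflected walk.* The $Y_b$ are exactly Gaussian. As $L\to\infty$, the maximum of their first $L-2$ partial sums converges in law to the maximum of Brownian motion on $[0,1-2\beta]$. That law is the law of $\sqrt{1-2\beta}\,|\mathcal N(0,1)|$. It is continuous, so the distribution functions converge uniformly. By symmetry,

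$$\mathbb P(\tau>L-2)\le\frac{|x|}{\sqrt{2\pi(1-2\beta)}}+e_L,$$

where $e_L\to0$ does not depend on $x$ or on the clock.

*Step 5: the closing.* Put $Y'_b=Q(R'_b)$. For fixed $L$, the central limit theorem gives $Q_b\to Q$ pointwise on $(0,1)$. Hence $X_b-Y_b$ and $X'_b-Y'_b$ tend to zero in probability, uniformly in $x$.

Since $Q(1-u)=-Q(u)$, on $\{\tau\le L-2\}$ the lag $y\sigma$ after the blocks satisfies

$$y=\Big(x+2\sum_{b\le\tau}Y_b\Big)+Y_{L-1}+Y_L-Y'_1-Y'_2+o_{\mathbb P}(1).$$

The bracket has absolute value at most $2|Y_\tau|$. Therefore $|y|\le6M+o_{\mathbb P}(1)$, where $M$ is the largest of $|Y_1|,\dots,|Y_L|,|Y'_1|,|Y'_2|$. Moreover $\mathbb EM^4\le3(L+2)/L^2$.

By Lemma 4 and (6), the closing fails to merge the clocks with conditional probability at most $\min\{1,2|y|/\sqrt{\beta+o(1)}\}$. Thus $\mathbb P(\tau\le L-2,\ t_K\ne t'_K)$ tends to zero when first $\omega\to0$ and then $L\to\infty$, uniformly in $x$.

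*Step 6: summing up.* Steps 3–5 bound the conditional probability of the bad event in Lemma 3 by

$$\frac{|x|}{\sqrt{2\pi(1-2\beta)}}+e,\qquad\text{where }\lim_{L\to\infty}\limsup_{\omega\to0}e=0,$$

uniformly in $0<|x|\le3$. For $|x|>3$ the bound holds trivially, since $\sqrt{2\pi}<3$. For $x=0$ the probability is zero. Averaging with (9),

$$\sigma\,\mathbb P(t_K\ne t'_K\text{ or }\zeta<\infty)\le\frac1{\sqrt{2\pi(1-2\beta)}}+\frac{2e}{\sqrt{\beta+o(1)}}.$$

Apply Lemma 3 for both signs of $D_0$. Then let $\omega\to0$, $L\to\infty$ and $\beta\to0$, in that order. ∎

*Proof of Theorem 3.* Since $1+h_j(h_j-1)\le h_j^2$, the hypothesis gives $\omega\to0$. Lemma 5 and (7) give $\liminf\mathcal H/\sigma\ge\sqrt{2\pi}$. Lemma 2 and (8) give $\limsup\mathcal H/\sigma\le\sqrt{2\pi}$. ∎

### A.5 Theorem 4 and Remark 2

We have $0\le\delta\le\Delta/H_k$. Put $U_j=\Phi_j-\delta(H_k-H_j)$ for $0\le j\le k$, and $U=\max_{1\le j\le k}U_j$. The choice of $\delta$ gives $U_0\le U_k$, so $U\ge U_j$ for every $j\ge0$. Also $U\ge\Phi_k$ and $U(\bot)=0$. Since $p_jh_j=1$,

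$$\gamma_j\Phi_j+p_j\Phi_{j-1}-\delta(H_k-H_j)=\gamma_jU_j+p_jU_{j-1}+\delta.$$

The right side is at most $U+\delta$, and the left side is nonpositive at $\bot$. Both are therefore at most $U+\delta\chi$. Applying $B_{\pi_j}$ and using (2) gives $U_j\le B_{\pi_j}(U+\delta\chi)$. At state $s$ take $j=j(s)$. Lemma 1 then proves (1) for $\bar\pi$ with $h=H_k$.

For optimality, use the corridor with $n=1$ and $c+\theta<1/H_k$. All potentials stay in $[0,1]$, and (5) holds with $\Psi_j$ in place of $\Phi_{j-1}$. By induction, $\Phi_j(0)\ge1-(c+\theta)H_j>0$. Advancing has value $0$, so every run waits, and so does every selection rule. Let $\theta\to0$ and then $c\to1/H_k$. ∎

For Remark 2, taking minima in the inexact equations gives $\min\Phi_k\ge\min\Phi_0-\xi H_k$. Hence $\delta\le\Delta/H_k+\xi$ and $U\ge-\Delta-\xi H_k$. The argument above yields $U\le B_{\bar\pi}(U+\delta\chi)+\xi$ off $\bot$. Iterating this inequality gives the stated bound.

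### A.6 Theorem 5

Replace $r(s,a)$ by $\mathbb E[r+w(s')]-w(s)-g$, and $V_j$ by $V_j-w-g\sum_{i\le j}\alpha_i$. Then (3) holds and $g=0$.

Take the payoff $V_0$ and the clock with one stage of duration $1$ followed by Bernoulli stages with parameters $\alpha_k,\dots,\alpha_1$. Backward induction gives $W^0=BV_k$ and $W^{-1}=V_k$. Here $\sigma^2=\sum_j\alpha_j(1-\alpha_j)$ and $\omega\le5/(4\sigma^2)$, so Lemma 5 bounds the residual. A greedy policy's gain is a long-run average of $BV_k-V_k$, which gives the second bound.

For sharpness, take the corridor with $\theta=0$ and $V_0=\chi$, so that $w=0$ and $g=0$. Let $N$ be the sum of the Bernoulli durations. Then $V_k(1)=\mathbb P(N<n-1)$ and $V_k(0)\ge\mathbb P(N<n)$. If $c<\mathbb P(N=n-1)$, waiting is the unique greedy action at $0$. The absolute residual and the lost gain at that state then both equal $c$. Choose $n-1$ to be a mode of $N$ and apply (8). ∎
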